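# ON THE SEPARATION OF F-PARTITION AND {0,1/2}-INEQUALITIES FOR THE STEINER 2-EDGE CONNECTED SUBGRAPH POLYTOPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of separating the $F$-partition inequalities and their Steiner extensions in arbitrary graphs. When every node is a terminal, we give a polynomial time separation algorithm, which answers a long-standing question. In that case we also separate in polynomial time all the $\{0,\frac12\}$-Chvátal–Gomory cuts of the cut formulation, for every edge connectivity $k$. In the presence of Steiner nodes, we show that separating the Steiner $F$-partition inequalities, or the generalized ones of Mahjoub and Pesneau, is NP-hard already for three terminals. Nevertheless, we construct a polynomially solvable relaxation of the Steiner 2-edge connected subgraph polytope that implies all the $\{0,\frac12\}$-cuts, and hence all the Steiner $F$-partition inequalities. Finally, we show that a point violating a generalized Steiner $F$-partition inequality can be cut off by some valid inequality in time $N^{O(\log|S|)}$, where $N$ is the input size and $S$ is the terminal set.

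**Keywords.** Polytope, Steiner 2-edge connected graph, $F$-partition inequality, separation problem, Chvátal–Gomory cut.

**Mathematics Subject Classification.** 05C85, 90C27, 90C57.

## 1. INTRODUCTION

Cutting plane methods for survivable network design start from the cut inequalities and strengthen them with further valid constraints. Several of the most useful constraints come from a parity argument. They are known to give complete descriptions on some special graphs, but on general graphs they are separated by heuristics. This paper asks whether they can be enforced exactly.

Let $G=(V,E)$ be a graph and $S\subseteq V$ a set of at least two *terminals*. Call $U\subseteq V$ a *Steiner set* if $\emptyset\ne U\cap S\ne S$. For an integer $k\ge1$, let $P_k(G,S)$ be the polytope given by

$$x(\delta(U))\ge k\quad\text{for every Steiner set } U, \tag{1.1}$$
$$0\le x(e)\le 1\quad\text{for every } e\in E. \tag{1.2}$$

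We write $P(G,S)$ for $P_2(G,S)$. The convex hull of the integer points of $P(G,S)$ is the *Steiner 2-edge connected subgraph polytope* $\mathrm{STECSP}(G,S)$.

Let $V_0,\dots,V_q$ be a partition of $V$ in which $V_1,\dots,V_q$ are Steiner sets, and let $F\subseteq\delta(V_0)$ have odd size. The *Steiner $F$-partition inequality*

$$x(\delta(V_0,\dots,V_q)\setminus F)\ge q-\lfloor |F|/2\rfloor \tag{1.3}$$

is valid for $\mathrm{STECSP}(G,S)$. For $S=V$ it is the *$F$-partition inequality* of Mahjoub [20]. Barahona and Mahjoub [3] prove that (1.1)–(1.3) describe $\mathrm{STECSP}(G,V)$ on Halin graphs, and these inequalities are also effective in computations [19]. Mahjoub and Pesneau [21] show that they do not suffice on wheels when $S\neq V$. They introduce the *generalized Steiner $F$-partition inequalities*, obtain a complete description on wheels, and suggest using the new inequalities in cutting plane algorithms.

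Such a use calls for separation algorithms. For $S=V$, Baïou, Barahona and Mahjoub [1] give one when $F$ is fixed, and the method of Padberg and Rao [24] applies when $V_1,\dots,V_q$ are singletons. To our knowledge, the general case has remained open (see the survey [18]). Grötschel, Monma and Stoer [16] prove hardness results for related classes in a more general network design model.

Inequalities (1.3) are $\{0,\frac12\}$-Chvátal–Gomory cuts of (1.1)–(1.2). For general systems, separating such cuts is NP-hard [4], although maximally violated ones can be found in polynomial time [5]. For the travelling salesman problem, the comb inequalities have recently been shown to be NP-hard to separate [10]. The closest positive result is that of Fiorini *et al.* [11], who separate all $\{0,\frac12\}$-cuts for tree augmentation, where the relevant cuts form a fixed laminar family. Their relaxation is used in several approximation algorithms [6, 7, 11].

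We prove the following results. None of them makes any assumption on $G$.

1. If $S=V$, the $F$-partition inequalities can be separated over $P(G,V)$ in polynomial time. So can the entire class of $\{0,\frac12\}$-cuts of $P_k(G,V)$, for every $k$ (Theorem 3.1).
2. For $k=2$ and three terminals, separation over $P(G,S)$ is NP-hard for the Steiner $F$-partition inequalities, for the generalized ones, and for the $\{0,\frac12\}$-cuts (Theorem 4.1).
3. For $k=2$ and any $S$, there is a polytope that contains $\mathrm{STECSP}(G,S)$, satisfies all the $\{0,\frac12\}$-cuts, and admits polynomial time separation and optimization (Theorem 5.1).
4. A point violating a generalized Steiner $F$-partition inequality can be separated from $\mathrm{STECSP}(G,S)$ in time $N^{O(\log|S|)}$ (Theorem 6.1). This is polynomial for a bounded number of terminals and quasi-polynomial in general.

Results 3 and 4 are compatible with result 2 because the inequality returned need not belong to the class being enforced.

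Section 2 rewrites the inequalities in terms of slacks and collects our tools. Sections 3 to 6 prove the four results in the order above, and Section 7 lists some open questions.

We end this section with notation. Graphs may have parallel edges, $n=|V|$, and $N$ is the encoding length of the input. The set of edges with exactly one end in $U$ is $\delta(U)$, and $\delta(V_0,\dots,V_q)$ is the set of edges joining two different sets among $V_0,\dots,V_q$. For a graph $K$, $d_K(U)$ is the number of its edges with exactly one end in $U$. A set *separates* two nodes if it contains exactly one of them. A family of sets is *laminar* if any two members are disjoint or nested. Families may have repeated members, and $\triangle\mathcal U$ is the set of nodes lying in an odd number of members of $\mathcal U$.

## 2. PARITY INEQUALITIES AND GENERALIZED STEINER F-PARTITION INEQUALITIES

### 2.1. Parity inequalities

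For a Steiner set $U$, a set $H\subseteq V$ and $F\subseteq\delta(H)$, put

$$s_x(U)=x(\delta(U))-k,\qquad w_x(H,F)=x(\delta(H)\setminus F)+\sum_{e\in F}(1-x(e)).$$

Both are nonnegative on $P_k(G,S)$. Let $\mathcal U$ be a family of Steiner sets, let $H=\triangle\mathcal U$, and let $F\subseteq\delta(H)$ be such that $k|\mathcal U|+|F|$ is odd. We call

$$\sum_{U\in\mathcal U}s_x(U)+w_x(H,F)\ge1 \tag{2.1}$$

a *parity inequality*. It is unchanged when a member of $\mathcal U$ is replaced by its complement.

A nontrivial *$\{0,\frac12\}$-cut* is obtained from a set of constraints (1.1)–(1.2) whose sum has even coefficients and an odd right-hand side, by halving the sum and rounding up.

**Lemma 2.1.** *A point of $P_k(G,S)$ satisfies all $\{0,\frac12\}$-cuts if and only if it satisfies all parity inequalities.*

*Proof.* A $\{0,\frac12\}$-cut says that the slacks of the chosen constraints add up to at least 1. This holds automatically if both bounds on some edge are chosen. Otherwise, let $\mathcal U$ be the family of chosen Steiner sets. The coefficients are even exactly when the edges with a chosen bound are those of $\delta(\triangle\mathcal U)$. If $F$ is the set of edges whose upper bound is chosen, the right-hand side is $k|\mathcal U|-|F|$. We thus obtain the inequalities (2.1) with no repeated member. Deleting two equal members of $\mathcal U$ only strengthens (2.1) on $P_k(G,S)$. $\square$

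### 2.2. Generalized Steiner F-partition inequalities

Here $k=2$. Consider a partition of $V$ into a set $V_0$, Steiner sets $V_1,\dots,V_q$, and any number of *free parts*, which contain no terminal. Each free part is *attached* to one or two of $V_1,\dots,V_q$.

Let $\Delta_1$ be the set of edges joining a free part to $V_0$, to another free part, or to a part to which it is attached. Let $\Delta_2$ consist of the other edges between different parts. For $F\subseteq\delta(V_0)$, the *generalized Steiner $F$-partition inequality* is

$$x(\Delta_1\setminus F)+2x(\Delta_2\setminus F)\ge 2q-\left\lfloor \frac{|F|}2\right\rfloor-\left\lfloor \frac{|F\cap\Delta_2|}2\right\rfloor. \tag{2.2}$$

In [21] the parts other than $V_0$ are ordered cyclically, no two free parts are consecutive, and each free part is attached to its neighbours in this order. Our results hold both for that class and for the class with arbitrary attachments.

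On $P(G,S)$, the left-hand side of (2.2) is at least

$$\sum_{i=1}^q x(\delta(V_i))-x(F\cap\Delta_2)\ge 2q-|F\cap\Delta_2|.$$

So (2.2) is redundant unless $F\subseteq\Delta_2$ and $|F|$ is odd, which we assume from now on.

Let $H=V\setminus V_0$. Let $L$ be the set of edges with both ends in $H$ that join a free part to a different part to which it is not attached. Comparing coefficients shows that (2.2) is the inequality

$$\Phi(x):=\sum_{i=1}^q s_x(V_i)+w_x(H,F)+x(L)\ge1. \tag{2.3}$$

If there is no free part, this is equivalent to (1.3). It is then the parity inequality with $\mathcal U=\{V_1,\dots,V_q\}$.

### 2.3. An auxiliary graph and some known results

Following [24], let $\hat G=(\hat V,\hat E)$ be obtained by subdividing every edge of $G$ once, and *mark* one of the two halves of each edge. For $x\in[0,1]^E$, let $\hat x$ give weight $1-x(e)$ to the marked half of $e$ and weight $x(e)$ to the other half.

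Let $T$ be the set of nodes of $\hat G$ incident with an odd number of marked edges. Call $W\subseteq\hat V$ *odd* if $|W\cap T|$ is odd, that is, if $\delta(W)$ contains an odd number of marked edges.

For $H\subseteq V$ and $F\subseteq\delta(H)$, extend $H$ to a set $W(H,F)\subseteq\hat V$ as follows. If $e\notin\delta(H)$, its middle node goes with its ends. If $e\in\delta(H)$, its middle node is placed so that the half in the cut is the marked one exactly when $e\in F$. A subset of $\hat V$ that is not of this form cuts both halves of some edge. This gives the following.

**Lemma 2.2.** *The set $W=W(H,F)$ is odd if and only if $|F|$ is odd, and $\hat x(\delta(W))=w_x(H,F)$. Every $W\subseteq \hat V$ with $\hat x(\delta(W))<1$ is of this form.*

We use the following known results. Set functions are given by polynomial time evaluation oracles.

**(A)** Let $f$ be defined on the nonempty subsets of a finite set and satisfy $f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y)$ whenever $X\cap Y\ne\emptyset$. Its *Dilworth truncation* assigns $0$ to $\emptyset$, and to $X\neq\emptyset$ the minimum of $\sum_i f(X_i)$ over all partitions of $X$ into nonempty sets $X_i$. The truncation is submodular, and an optimal partition can be found in polynomial time ([13]; [26, Chaps. 48–49]).

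**(B)** A submodular function can be minimized in polynomial time over the sets having odd intersection with a given set [15, Sect. 10.4]. For cut functions this is due to Padberg and Rao [24].

**(C)** In a nonnegatively weighted graph with minimum cut value $\lambda>0$, the cuts of value at most $2\lambda$ are polynomially many and can be listed in polynomial time [22].

**(D)** A *$T$-join* is an edge set whose odd-degree nodes are those of $T$. Suppose a nonnegative edge vector gives value at least 1 to every cut $\delta(W)$ with $|W\cap T|$ odd. Then it dominates a convex combination of $T$-joins [9], and such a combination can be found in polynomial time [15, Sect. 6.5].

## 3. SEPARATION WHEN ALL NODES ARE TERMINALS

**Theorem 3.1.** *Given $G$, an integer $k\ge1$ and a rational point $x\in P_k(G,V)$, one can in polynomial time find a parity inequality violated by $x$, or conclude that there is none. For $k=2$, the same holds for the $F$-partition inequalities.*

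Throughout this section $x$ is fixed and $s=s_x$. The Steiner sets are the nonempty proper subsets of $V$. We start with an uncrossing lemma, and then treat even and odd $k$ separately.

**Lemma 3.1.** *Let $r\in V$, let $\mathcal U$ be a family of Steiner sets, and let $H=\triangle\mathcal U$. There is a laminar family $\mathcal U'$ of distinct nonempty subsets of $V\setminus\{r\}$ such that*

$$|\mathcal U'|\equiv|\mathcal U| \pmod 2,\qquad \triangle\mathcal U'\in\{H,V\setminus H\},\qquad \sum_{U\in\mathcal U'}s(U)\le\sum_{U\in\mathcal U}s(U).$$

*Proof.* Complement the members that contain $r$. While two members intersect and are not nested, replace them by their intersection and their union. This preserves the number of members and the symmetric difference. By submodularity of cuts, it does not increase the total slack. The process stops because $\sum|U|^2$ increases at each step. Finally, delete pairs of equal members. $\square$

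### 3.1. Even connectivity

For $X\subsetneq V$, let $g(X)$ be the minimum of $\sum_i s(X_i)$ over the partitions of $X$, with $g(\emptyset)=0$. By (A), for every $r\in V$, the function $g$ is submodular on the subsets of $V\setminus\{r\}$ and can be evaluated in polynomial time.

It follows that $h(Y)=g(V\setminus Y)$, defined for $\emptyset\ne Y\subseteq V$, satisfies the hypothesis of (A). Let $b$ be its Dilworth truncation. Then $b$ is a nonnegative submodular function on all subsets of $V$, and it can be evaluated in polynomial time. This double truncation comes from the theory of crossing submodular functions [13, 14]. The next lemma shows that here it solves a minimization problem modulo 2.

**Lemma 3.2.** *For every $H\subseteq V$,*

$$b(H)=\min\Big\{\sum_{U\in\mathcal U}s(U):\ \mathcal U\text{ is a family of Steiner sets with }\triangle\mathcal U\in\{H,V\setminus H\}\Big\}.$$

*A family attaining the minimum can be found in polynomial time.*

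*Proof.* Take a partition $Y_1,\dots,Y_l$ of $H$ attaining $b(H)$. For each $j$, take a partition of $V\setminus Y_j$ attaining $g(V\setminus Y_j)$. The classes of these $l$ partitions form a family of Steiner sets of total slack $b(H)$. Its symmetric difference is that of the sets $V\setminus Y_j$, which is $H$ or $V\setminus H$.

For the converse, note that $0\le b(V)\le h(V)=0$. Also, for every Steiner set $U$,

$$b(U)\le g(V\setminus U)\le s(V\setminus U)=s(U).$$

Apply the greedy algorithm to $b$, with the nodes of $H$ first. It gives $z\in\mathbb R^V$ such that $z(X)\le b(X)$ for all $X$, $z(H)=b(H)$ and $z(V)=0$. For a Steiner set $U$ we get $z(U)\le s(U)$ and $-z(U)=z(V\setminus U)\le s(U)$.

Now let $\mathcal U$ be any family in the minimum. By Lemma 3.1 we may assume that it is laminar with distinct members. The incidence vector of $\triangle\mathcal U$ is then a signed sum of the incidence vectors of the members, with signs alternating according to depth. Hence

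$$b(H)=|z(\triangle\mathcal U)|\le\sum_{U\in\mathcal U}|z(U)|\le\sum_{U\in\mathcal U}s(U).\qquad\square$$

*Proof of Theorem 3.1 for even $k$.* The parity condition in (2.1) now says that $|F|$ is odd. The function

$$W\mapsto b(W\cap V)+\hat x(\delta(W))$$

is submodular on the subsets of $\hat V$, so by (B) we can minimize it over the odd sets. By Lemmas 2.2 and 3.2, the minimum is less than 1 exactly when a parity inequality is violated. In that case a minimizer yields $H$, $F$ and $\mathcal U$.

For the $F$-partition inequalities, take each $r\in V$ in turn and minimize the submodular function $g(W\cap V)+\hat x(\delta(W))$ over the odd sets $W\subseteq\hat V\setminus\{r\}$. By (2.3) and Lemma 2.2, the minimum is less than 1 exactly when an $F$-partition inequality with $r\in V_0$ is violated. A minimizer $W$ gives $F$, and a partition attaining $g(W\cap V)$ gives $V_1,\dots,V_q$. $\square$

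### 3.2. Odd connectivity

Now the parity of $|\mathcal U|$ matters. Fix $r\in V$. The next lemma adapts the argument used for a fixed tree in [4, 11].

**Lemma 3.3.** *Let $k$ be odd and let $\mathcal L$ be a laminar family of distinct nonempty subsets of $V\setminus\{r\}$. The parity inequalities with $\mathcal U\subseteq\mathcal L$ can be separated in polynomial time.*

*Proof.* Form a tree on $\mathcal L\cup\{V\}$ by joining each $U\in\mathcal L$ to the smallest set of $\mathcal L\cup\{V\}$ that properly contains it. Mark this edge and give it weight $s(U)$. Add $\hat G$ with weights $\hat x$, identifying each $v\in V$ with the smallest set containing $v$.

A set $Y$ of tree nodes avoiding the root $V$ determines the subfamily $\mathcal U$ of those sets whose edge to their parent is in $\delta(Y)$. This correspondence is a bijection. Moreover, $v\in\triangle\mathcal U$ exactly when $v$ is identified with a node of $Y$. As in Lemma 2.2, the violated inequalities therefore correspond to the cuts of weight less than 1 that contain an odd number of marked edges. Such a cut can be found by (B). $\square$

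*Proof of Theorem 3.1 for odd $k$.* Let $\mathcal N$ consist of the nonempty sets $U\subseteq V\setminus\{r\}$ with $s(U)<1$. As $k+1\le 2k$, we can list $\mathcal N$ by (C). Let $\mathcal N_0=\{U\in\mathcal N: s(U)<1/3\}$.

**Case 1.** $\mathcal N_0$ is not laminar. Take $U,U'\in\mathcal N_0$ that intersect and are not nested. The sets

$$A=U\cap U',\quad B=U\setminus U',\quad C=V\setminus(U\cup U'),\quad D=U'\setminus U$$

are nonempty. By symmetry and submodularity of cuts, both $s(A)+s(C)$ and $s(B)+s(D)$ are at most $s(U)+s(U')$.

The families $\{A,B,U\}$ and $\{C,D,V\setminus U\}$ each have three members and empty symmetric difference. Their total slacks add up to at most $4s(U)+2s(U')<2$. So one of them, with $F=\emptyset$, gives a violated parity inequality.

**Case 2.** $\mathcal N_0$ is laminar. For every laminar $\mathcal A\subseteq\mathcal N$ with $|\mathcal A|\le2$, apply Lemma 3.3 to the laminar family

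$$\mathcal L_{\mathcal A}=\mathcal A\cup\{U\in\mathcal N_0:\ \mathcal A\cup\{U\}\text{ is laminar}\}.$$

Suppose some parity inequality is violated. By Lemma 3.1 we may take its family $\mathcal U$ to be a laminar subfamily of $\mathcal N$. Its total slack is less than 1, so $\mathcal A=\mathcal U\setminus\mathcal N_0$ has at most two members. Then $\mathcal U\subseteq\mathcal L_{\mathcal A}$, and a violated inequality is found. $\square$

The equivalence of separation and optimization [15] gives the following.

**Corollary 3.1.** *One can optimize in polynomial time over the polytope obtained from $P_k(G,V)$ by adding all $\{0,\frac12\}$-cuts. The same holds for $P(G,V)$ with all $F$-partition inequalities added.*

## 4. HARDNESS FOR THREE TERMINALS

From now on $k=2$.

**Theorem 4.1.** *Given $G$, a set $S$ of three terminals and a rational point $x\in P(G,S)$, it is NP-hard to decide whether $x$ violates*

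1. *a Steiner $F$-partition inequality;*
2. *a parity inequality;*
3. *a generalized Steiner $F$-partition inequality.*

*Proof.* Let $K$ be a graph with three specified nodes $a_1,a_2,a_3$. Let $\mu$ be the least number of edges between different classes in a partition of $V(K)$ that puts these nodes in distinct classes. The minimum is attained with three classes. Deciding whether $\mu\le\rho$, for a given integer $\rho\ge 0$, is NP-complete [8].

We use two constructions. Both have terminals $t_1,t_2,t_3$ and a nonterminal node $o$ whose only edges are three *spokes* $ot_i$ of value 1. The other edges are called *inner*. Each inner edge described below with value $\alpha$ is realized as two parallel edges of value $\alpha/2$.

In both constructions, the inner edges of $\delta(U)$ have total value at least 1 for every Steiner set $U$. Since $\delta(U)$ also contains a spoke, $x\in P(G,S)$. Moreover, if $s_x(U)<1$, then $\delta(U)$ contains exactly one spoke.

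**Claim.** *If $F\subseteq\delta(H)$ has odd size and $w_x(H,F)<1$, then $F$ consists of the three spokes.*

*Proof of the claim.* If $F$ contained an inner edge, that edge and its parallel copy would contribute at least 1 to $w_x(H,F)$. A spoke in $\delta(H)\setminus F$ would also contribute 1. So $F$ is the set of spokes in $\delta(H)$. If $|F|=1$, then $H$ is a Steiner set, and the inner edges contribute at least 1. Hence $|F|=3$. $\square$

*Statements 1 and 2.* Let $t_i=a_i$. Give the edges of $K$ the value $\varepsilon=1/(2\rho+2)$, and add a triangle on the terminals with edges of value $1/2$. If $U$ contains exactly one terminal and $o\notin U$, then $s_x(U)=\varepsilon d_K(U)$.

Suppose $\mu\le\rho$. Take $V_0=\{o\}$, an optimal partition $V_1,V_2,V_3$ of $V(K)$, and the spokes as $F$. Then $\Phi(x)=2\varepsilon\mu<1$. So a Steiner $F$-partition inequality, which is also a parity inequality, is violated.

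Conversely, suppose (2.1) is violated. After complementing, each member of $\mathcal U$ contains exactly one terminal and avoids $o$. By the claim, $S\subseteq H$. Let $X_i$ be the symmetric difference of the members containing $t_i$. Then $X_i\cap S=\{t_i\}$ and $H=X_1\triangle X_2\triangle X_3$. Since $d_K$ is subadditive under symmetric differences,

$$\varepsilon\big(d_K(X_1)+d_K(X_2)+d_K(X_3)+d_K(H)\big)<1.$$

Classify the nodes of $K$ by their membership in $X_1,X_2,X_3$. Every edge lies in an even number of these four cuts, so an edge between different classes lies in at least two. Thus $2\varepsilon\mu<1$, that is, $\mu\le\rho$.

*Statement 3.* Now the $t_i$ are new nodes. Join $a_i$ to $t_j$ for all $i\ne j$ by an edge of value $1/2$. These six edges form a cycle through the terminals. Add a triangle on $a_1,a_2,a_3$ with edges of value $1/4$, and give the edges of $K$ the value $\varepsilon=1/(4\rho+4)$.

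Suppose $\mu\le\rho$, and let $Z_1,Z_2,Z_3$ be an optimal partition with $a_i\in Z_i$. Take $V_0=\{o\}$, $V_i=\{t_i\}$, the cyclic order $V_1,Z_3,V_2,Z_1,V_3,Z_2$, and the spokes as $F$. The right-hand side of (2.2) is 4, and the left-hand side is $3+3/4+\varepsilon\mu<4$.

Conversely, suppose (2.3) is violated, with arbitrary attachments. By the claim, $F$ consists of the spokes. As $F\subseteq\Delta_2$, the set $H$ contains a terminal. Hence $S\subseteq H$ and $o\in V_0$. For $i\ge1$ we have $s_x(V_i)<1$, so $V_i$ contains exactly one terminal. Thus $q=3$, we may assume $t_i\in V_i$, and the right-hand side of (2.2) is 4.

Let $c(X,Y)$ be the coefficient in (2.2) of an inner edge between parts $X$ and $Y$. It is 0 if $X=Y$, and 1 or 2 otherwise. Let $X_i$ be the part containing $a_i$. The edges from $a_i$ to the terminals contribute

$$c_i=\tfrac12\sum_{j\in\{1,2,3\}\setminus\{i\}}c(X_i,V_j).$$

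We have $c_i=1$ if $X_i$ is one of the two parts $V_j$ in this sum, or a free part attached to both. Otherwise $c_i\ge3/2$.

If $X_1=X_2=X_3$, then $c_1+c_2+c_3=\sum_{j=1}^3c(X_1,V_j)\ge4$, contradicting the violation.

If exactly two coincide, say $X_1=X_2\ne X_3$, the triangle contributes $c(X_1,X_3)/2\ge1/2$. The violation then forces $c_1=c_2=c_3=1$. This implies $X_1=V_3$ and $c(X_1,X_3)=2$, so the left-hand side is again at least 4.

Hence the three parts are distinct. It follows that $3+3/4+\varepsilon\mu<4$, that is, $\mu\le\rho$. $\square$

## 5. A POLYNOMIALLY SOLVABLE RELAXATION

The main result of this section shows that the bound given by the parity inequalities can be reached in spite of Theorem 4.1.

**Theorem 5.1.** *For every $G$ and $S$ there is a polytope $R(G,S)$ such that*

1. *$\mathrm{STECSP}(G,S)\subseteq R(G,S)\subseteq P(G,S)$;*
2. *every parity inequality is valid for $R(G,S)$;*
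3. *one can separate and optimize over $R(G,S)$ in polynomial time.*

The proof is given in Section 5.3. It is inspired by the odd-vertex pairing theorem of Nash-Williams [23]. That theorem implies that the odd-degree nodes of a 2-edge connected graph can be paired so that a cut with $d\geq2$ edges separates at most $d-2$ pairs. We introduce variables for a fractional version of such a pairing. The condition on cuts involves a difference of two cut functions, so it cannot be tested by a minimum cut computation. We show that the variables can always be chosen so that this condition has a short linear certificate.

### 5.1. The relaxation

Let $\mathcal K$ be the cone of those functions of $U\subseteq V$ that are sums of nonnegative functions, each depending only on the intersection of $U$ with some set of at most 8 nodes. Membership in $\mathcal K$ is a certificate of nonnegativity of Sherali–Adams type [27].

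For $A\subseteq V$, let $\sigma_A(U)=1$ if $\emptyset\ne U\cap A\ne A$, and $\sigma_A(U)=0$ otherwise. We write $\sigma_{uv}$ for $\sigma_{\{u,v\}}$, so that $\sigma_{uu}=0$. If $m$ is a vector indexed by the pairs of distinct nodes of $V$, put $d_m=\sum_{uv}m(uv)\sigma_{uv}$. Similarly, put $d_x(U)=x(\delta(U))$.

We define $R(G,S)$ as the set of $x\in[0,1]^E$ for which there is $m\ge0$ with

$$d_x-d_m-2\sigma_{tt'}\in\mathcal K\qquad\text{for all distinct } t,t'\in S, \tag{5.1}$$
$$\hat x(\delta(W))+d_m(W\cap V)\ge1\qquad\text{for all odd } W\subseteq\hat V. \tag{5.2}$$

### 5.2. A pairing lemma

**Lemma 5.1.** *Let $K$ be a connected bridgeless graph, possibly with loops, whose nodes belong to $V$. There is $m\ge0$ such that*

(a) *$d_m(H)\ge1$ whenever $d_K(H)$ is odd;*

(b) *$d_K-d_m-2\sigma_A\in\mathcal K$ whenever $A$ is the set of ends of two edges $e,f$ of $K$, not necessarily distinct.*

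*Proof.* We use induction on the number of nodes of $K$.

**Case 1.** $K$ has no cut with exactly two edges. Then $K$ is 3-edge connected or has one node. Let $m(uv)$ be one third of the number of edges between $u$ and $v$, so that $d_m=d_K/3$. An odd cut has at least three edges, which gives (a).

For (b), it suffices to show that $d_K-3\sigma_A\in\mathcal K$. For $B\subseteq A$, let $\iota_B(U)=1$ if $U\cap A=B$, and $\iota_B(U)=0$ otherwise. These functions add up to 1, so it is enough to show that each $\iota_B\,(d_K-3\sigma_A)$ lies in $\mathcal K$.

If $B=\emptyset$ or $B=A$, this function is $\sum_{uv\in E(K)}\iota_B\sigma_{uv}$. Each term is nonnegative and depends on at most six nodes.

Otherwise, choose $a\in B$ and $a'\in A\setminus B$. Then $\iota_B\sigma_A=\iota_B\sigma_{aa'}$. Take three edge-disjoint paths from $a$ to $a'$. For such a path $a=p_0,\dots,p_l=a'$ we have

$$\sum_{i=1}^l\sigma_{p_{i-1}p_i}-\sigma_{aa'}=\sum_{i=1}^l\big(\sigma_{ap_{i-1}}+\sigma_{p_{i-1}p_i}-\sigma_{ap_i}\big).$$

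Each term on the right is nonnegative by the triangle inequality. So $d_K-3\sigma_{aa'}$ is a sum of such terms and of the functions $\sigma_{uv}$ for the edges $uv$ outside the three paths. After multiplication by $\iota_B$, each summand depends on at most six nodes. This proves (b).

**Case 2.** $K$ has a cut with exactly two edges. Let its sides be $X_1,X_2$ and its edges $u_1u_2$ and $v_1v_2$, where $u_i,v_i\in X_i$. Let $K_i$ be the subgraph induced by $X_i$, together with a new edge $u_iv_i$, which may be a loop.

Every nontrivial cut of $K_i$ has the same size as a nontrivial cut of $K$, obtained by placing $X_{3-i}$ on the side of $v_i$. Hence $K_i$ is connected and bridgeless. Let $m_i$ be given for $K_i$ by induction, and put $m=m_1+m_2$.

Each node has the same degree in $K$ as in the graph $K_i$ containing it. So if $d_K(H)$ is odd, then $d_{K_1}(H)$ or $d_{K_2}(H)$ is odd, and (a) follows.

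For (b), observe that $d_K=d_{K_1}+d_{K_2}+\eta$, where

$$\eta=\sigma_{u_1u_2}+\sigma_{v_1v_2}-\sigma_{u_1v_1}-\sigma_{u_2v_2}.$$

For $i=1,2$ we shall choose a set $A_i$, formed by the ends of one or two edges of $K_i$, so that $A\subseteq A_1\cup A_2$ and

$$\psi:=2\sigma_{A_1}+2\sigma_{A_2}+\eta-2\sigma_A$$

is nonnegative and depends on at most eight nodes. This proves (b), because

$$d_K-d_m-2\sigma_A=\psi+\sum_{i=1}^2\big(d_{K_i}-d_{m_i}-2\sigma_{A_i}\big).$$

Suppose first that $e$ and $f$ lie inside the same side, say $X_1$. Take $A_1=A$ and $A_2=\{u_2,v_2\}$. Then

$$\psi=\sigma_{u_1u_2}+\sigma_{u_2v_2}+\sigma_{v_2v_1}-\sigma_{u_1v_1},$$

which is nonnegative and depends on at most four nodes.

Otherwise, each side contains at most one of $e,f$. Let $A_i$ consist of $u_i$, $v_i$ and the ends of the edge among $e,f$ that lies inside $X_i$, if there is one. Then $A\subseteq A_1\cup A_2$, and $\psi$ depends only on these at most eight nodes. We check that $\psi(U)\ge0$ for each $U$.

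- If $\sigma_{A_1}(U)=\sigma_{A_2}(U)=1$, this follows from $\eta\ge-2$.
- If exactly one of them is 1, then $\sigma_{u_iv_i}(U)=0$ for the other index $i$. The triangle inequality gives $\eta(U)\ge0$, which suffices.
- If both are 0, then $\eta(U)\ge0$. If moreover $\sigma_A(U)=1$, then one of $A_1,A_2$ lies inside $U$ and the other outside, so $\eta(U)=2$.

This completes the induction. $\square$

### 5.3. Proof of Theorem 5.1

*Validity.* Let $x$ be an integer point of $P(G,S)$, with support $Y$. The terminals lie in one 2-edge connected component $K$ of $(V,Y)$. Take the vector given by Lemma 5.1 for $K$, and increase its entry $uv$ by 1 for each edge $uv\in Y\setminus E(K)$. Call the result $m$.

The edges of $Y\setminus E(K)$ cancel in $d_x-d_m$. Given terminals $t,t'$, apply (b) to an edge of $K$ at $t$ and an edge of $K$ at $t'$. Since $\sigma_A-\sigma_{tt'}\in\mathcal K$, we obtain (5.1).

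Now let $W$ be odd with $\hat x(\delta(W))<1$. By Lemma 2.2 and integrality, $W=W(H,F)$ with $w_x(H,F)=0$. Thus $Y\cap\delta(H)=F$, which has odd size. So either $\delta(H)$ contains an edge of $Y\setminus E(K)$, or $d_K(H)$ is odd. In both cases $d_m(H)\ge1$, and (5.2) holds. As $R(G,S)$ is convex, it contains $\mathrm{STECSP}(G,S)$.

*Strength.* Let $x\in R(G,S)$, with a corresponding vector $m$. By (5.1),

$$0\le d_m(U)\le s_x(U)\qquad\text{for every Steiner set }U. \tag{5.3}$$

In particular $x\in P(G,S)$. Consider a parity inequality. A pair separated by $H=\triangle\mathcal U$ is separated by some member of $\mathcal U$. Hence

$$\sum_{U\in\mathcal U}s_x(U)+w_x(H,F)\ge d_m(H)+w_x(H,F)\ge1,$$

where the last step is (5.2) for $W(H,F)$.

*Complexity.* Represent $U$ by its incidence vector $z$. The cone $\mathcal K$ is generated by the $O(n^8)$ functions

$$\prod_{v\in B}z_v\prod_{v\in A\setminus B}(1-z_v),\qquad B\subseteq A\subseteq V,\ |A|\le8.$$

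Two multilinear polynomials agree on $\{0,1\}^V$ exactly when their coefficients agree. So each condition (5.1) can be written as $O(n^8)$ linear equations in $x$, $m$ and $O(n^8)$ nonnegative multipliers, with bounded integer coefficients.

Inequalities (5.2) are odd cut constraints in the graph $G^+$ obtained from $\hat G$ by adding an edge of weight $m(uv)$ for each pair of nodes of $V$. They can be separated by (B). The ellipsoid method [15] therefore optimizes over the whole system, and hence over its projection $R(G,S)$, in polynomial time.

For a given $x\in[0,1]^E$, the same method either finds $m$ and the multipliers, or produces an infeasible subsystem of polynomial size. In the latter case, an extreme ray of the projection cone of that subsystem gives an inequality that is valid for $R(G,S)$ and violated by $x$. Its encoding length is polynomial in the size of $G$. $\square$

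## 6. ENFORCING THE GENERALIZED STEINER F-PARTITION INEQUALITIES

**Theorem 6.1.** *There is an algorithm that, given $G$, $S$ and a rational point $x\in[0,1]^E$, runs in time $N^{O(\log|S|)}$ and either*

1. *returns an inequality that is valid for $\mathrm{STECSP}(G,S)$ and violated by $x$, or*
2. *correctly reports that $x$ belongs to $R(G,S)$ and satisfies all generalized Steiner $F$-partition inequalities.*

We first use $R(G,S)$ to find a $T$-join that meets the cut of an unknown violated inequality exactly once. This is analogous to Karger's use of tree packings for minimum cuts [17]. We then build a relaxation adapted to that $T$-join, by alternating intersections and convex hulls along the reachability recursion of Savitch [25]. Relaxations built from Boolean formulas in this way were introduced by Fiorini, Huynh and Weltge [12].

Given an inequality (2.3) and a free part $Z$, let $Z^*$ be the union of the parts to which $Z$ is attached. Let $\gamma_x(Z)$ be the total value of the edges from $Z$ to $V\setminus(Z\cup Z^*)$. Each of these edges belongs to $L$ or to $\delta(H)\setminus F$.

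### 6.1. Locating a violated inequality

**Lemma 6.1.** *Given $x\in R(G,S)$, one can compute in polynomial time a list of $T$-joins of $G^+$ with the following property. For every inequality (2.3) violated by $x$, some $T$-join in the list has exactly one edge in $\delta(W(H,F))$.*

*Proof.* Compute $m\ge 0$ satisfying (5.1)–(5.2). By (D), the vector $(\hat x,m)$ dominates a convex combination of polynomially many $T$-joins of $G^+$. These form the list.

Suppose $\Phi(x)<1$. Assign each free part $Z$ to a part $V_i$ to which it is attached, choosing one that maximizes $x(\delta(Z,V_i))$. Then

$$x(\delta(Z))-2x(\delta(Z,V_i))\le\gamma_x(Z).$$

Let $V_i'$ be the union of $V_i$ and the free parts assigned to it. The sets $V_1',\dots,V_q'$ are Steiner sets and partition $H$. By (5.3),

$$\begin{aligned}
d_m(H)\le\sum_{i=1}^q s_x(V_i')&\le\sum_{i=1}^q s_x(V_i)+\sum_Z\gamma_x(Z)\\
&\le\sum_{i=1}^q s_x(V_i)+2x(L)+w_x(H,F).
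\end{aligned}$$

So the cut $\delta(W(H,F))$ of $G^+$ has weight $d_m(H)+w_x(H,F)\le2\Phi(x)<2$. Some $T$-join in the list therefore has fewer than two edges in this cut. As $W(H,F)$ is odd, it has exactly one. $\square$

### 6.2. A relaxation associated with a T-join

Fix a $T$-join $J$ of $G^+$ and an edge $f=aa'$ of $J$. Call $W\subseteq\hat V$ *compatible* if no edge of $J\setminus\{f\}$ lies in $\delta(W)$. For $u,v\in\hat V$ we define two polytopes.

- $A(u,v)$ is the set of $y\in P(G,S)$ such that $\hat y(\delta(W))\ge1$ for every compatible $W$ separating $u$ and $v$. In particular, $A(u,u)=P(G,S)$.
- If $u,v\in V$, then $B(u,v)$ is the set of $y\in P(G,S)$ such that $y(\delta(U))\ge3$ for every $U\subseteq V$ separating $u$ and $v$. Otherwise $B(u,v)=\emptyset$.

Put

$$Q_0(u,v)=\operatorname{conv}\big(A(u,v)\cup B(u,v)\big),$$
$$Q_{i+1}(u,v)=\operatorname{conv}\bigcup_{z\in\hat V}\big(Q_i(u,z)\cap Q_i(z,v)\big).$$

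Finally, let $\ell=\lceil\log_2(2|S|)\rceil$ and $Q(J,f)=Q_\ell(a,a')+\mathbb R^E_+$.

By the max-flow min-cut theorem, $P(G,S)$, $A(u,v)$ and $B(u,v)$ have extended formulations of polynomial size. For $A(u,v)$, the edges of $J\setminus\{f\}$ are given infinite capacity. With the formulation of Balas [2] for the convex hull of a union of polytopes, each level of the recursion multiplies the size by a polynomial factor. So an extended formulation of $Q(J,f)$ can be written down in time $N^{O(\log|S|)}$.

**Lemma 6.2.** $\mathrm{STECSP}(G,S)\subseteq Q(J,f)$.

*Proof.* Let $Y$ be the support of an integer point of $P(G,S)$. We grow a connected bridgeless subgraph $K$ of $(V,Y)$, starting from a single terminal.

While some terminal $t$ is outside $K$, take two edge-disjoint paths in $Y$ from $t$ to $K$, and stop each at its first node in $K$. Let $u,v$ be these nodes. The two paths form a trail from $u$ to $v$, and adding this trail keeps $K$ connected and bridgeless. If $u\ne v$, record the pair $uv$. These two nodes are now joined by three edge-disjoint paths in $K$.

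Let $y$ be the incidence vector of the final $K$, so that $y\in P(G,S)$. Let $M$ be the multiset of recorded pairs. Then $|M|\le|S|-1$, and $M$ has the same odd-degree nodes as $K$. Since $E(K)\subseteq Y$, it suffices to show that $y\in Q_\ell(a,a')$.

Let $D$ be the set of edges of $\hat G$ on which $\hat y$ equals 1. It is the symmetric difference of the set of marked edges and the subdivision of $E(K)$. Hence the odd-degree nodes of the multiset $D+M$ are those of $T$, and all degrees in $D+M+J$ are even. The edge $f$ of $J$ thus lies on a cycle of this multigraph. So there is a path from $a$ to $a'$ in $D+M+(J\setminus\{f\})$.

Divide this path into at most $2|M|+1\le2^\ell$ pieces, each being either one edge of $M$ or a subpath in $D+(J\setminus\{f\})$. Let $u,v$ be the ends of a piece. For a piece of the first kind, $y\in B(u,v)$. For a piece of the second kind, every compatible set separating $u$ and $v$ cuts an edge of $D$, so $y\in A(u,v)$.

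Add pieces consisting of a single node until there are exactly $2^\ell$ pieces. By induction on $i$, we have $y\in Q_i(u,v)$ whenever $u,v$ are the ends of $2^i$ consecutive pieces. Hence $y\in Q_\ell(a,a')$. $\square$

**Lemma 6.3.** *An inequality (2.3) with $J\cap\delta(W(H,F))=\{f\}$ is valid for $Q(J,f)$.*

*Proof.* The set $W=W(H,F)$ is compatible. We show by induction on $i$ that $\Phi\ge1$ on $Q_i(u,v)$ whenever $W$ separates $u$ and $v$. Recall that all terms of $\Phi$ are nonnegative on $P(G,S)$.

If $y\in A(u,v)$, then $\Phi(y)\ge w_y(H,F)=\hat y(\delta(W))\ge1$.

Let $y\in B(u,v)$, say with $u\in H$ and $v\in V_0$. If $u\in V_j$ for some $j\ge1$, then $s_y(V_j)\ge1$ and so $\Phi(y)\geq 1$. Otherwise $u$ lies in a free part $Z$. Let $\xi$ be the sum of the slacks of the one or two parts to which $Z$ is attached. Both $Z$ and $Z\cup Z^*$ separate $u$ and $v$, so

$$6\le y(\delta(Z))+y(\delta(Z\cup Z^*))=y(\delta(Z^*))+2\gamma_y(Z)\le4+\xi+2\gamma_y(Z).$$

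As $\xi\ge0$, we get $\Phi(y)\ge\xi+\gamma_y(Z)\ge1$. By convexity, this proves the case $i=0$.

For the induction step, let $z\in\hat V$. Then $W$ separates $u$ from $z$, or $z$ from $v$. So $\Phi\ge1$ on $Q_i(u,z)\cap Q_i(z,v)$, and hence on $Q_{i+1}(u,v)$.

Finally, $W$ separates $a$ and $a'$, so the inequality holds on $Q_\ell(a,a')$. Its coefficients, displayed in (2.2), are nonnegative. It therefore holds on $Q(J,f)$. $\square$

### 6.3. Proof of Theorem 6.1

If $x\notin R(G,S)$, return the inequality given by Theorem 5.1. Otherwise compute the list of Lemma 6.1. For each $J$ in the list and each $f\in J$, test by linear programming whether $x\in Q(J,f)$.

If a test fails, an extreme ray of the projection cone of the extended formulation gives an inequality that is valid for $Q(J,f)$ and violated by $x$. By Lemma 6.2 it is valid for $\mathrm{STECSP}(G,S)$. Its encoding length is at most $(n+|E|)^{O(\log|S|)}$, independently of $x$.

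If all tests succeed, then Lemmas 6.1 and 6.3 show that $x$ violates no inequality (2.3). There are polynomially many tests, and each takes time $N^{O(\log|S|)}$. $\square$

**Corollary 6.1.** *Suppose $\mathrm{STECSP}(G,S)\neq\emptyset$, and let $\omega\in\mathbb Z^E$. In time $N^{O(\log|S|)}$ one can find a point $x\in R(G,S)$ that satisfies all generalized Steiner $F$-partition inequalities and has*

$$\omega x\le\min\{\omega y: y\in\mathrm{STECSP}(G,S)\}.$$

*Proof.* For an integer $\tau$, run the ellipsoid method on $\{y\in\mathrm{STECSP}(G,S):\omega y\le\tau\}$. At each query, check (1.2) and $\omega y\le\tau$, and then call the algorithm of Theorem 6.1. Stop as soon as it reports outcome 2.

If this never happens, every query is answered by a valid separating inequality, and the method proves that the polytope is empty. Binary search therefore yields an integer $\tau$ for which a point is accepted, while the polytope for $\tau-1$ is empty. The minimum over $\mathrm{STECSP}(G,S)$ is an integer, so it is at least $\tau$. $\square$

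## 7. CONCLUDING REMARKS

When every node is a terminal, the $F$-partition inequalities and all other $\{0,\frac12\}$-cuts of the cut formulation can be separated in polynomial time. With Steiner nodes, exact separation becomes NP-hard. For $k=2$, a lower bound at least as strong as the one given by all these cuts can still be computed in polynomial time, and the generalized inequalities of [21] can be included in time $N^{O(\log|S|)}$.

We do not know whether the algorithm of Theorem 6.1 can be made polynomial when $|S|$ is unbounded, or whether Theorem 5.1 extends to Steiner $k$-edge connectivity for $k\ge3$. Our algorithms rely on general submodular minimization and on large linear programs, so they are not practical as they stand. A separation algorithm for the $F$-partition inequalities that uses only a small number of maximum flow computations would be useful for branch-and-cut.
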